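# OPTIMAL WEAK EMBEDDINGS OF ℓ_k INTO ℓ_∞ VIA MAX-STABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Andoni showed that for $k>2$, a random linear map of $\ell_k^n$ into $\ell_\infty$ of dimension $O(n^{1-2/k}\log n)$ preserves the norm of any fixed vector up to a constant factor, with probability $2/3$. We extend this theorem to every fixed distortion $D>1$ and every fixed success probability in $(0,1)$, and we prove matching lower bounds.

Fix $k>2$ and let $n\to\infty$. For $D$ outside a discrete set of thresholds, the optimal dimension is $\Theta((n^{1-2/k}\log n)^t)$ for an *integer* $t$. We compute the exact threshold above which $t=1$. For $D=1+\epsilon$, we show that $t=\epsilon^{-1-2/k+o(1)}$ as $\epsilon\to0$, whereas averaging independent sketches gives the exponent $O(\epsilon^{-2})$. For each fixed distortion, our embedding still uses only $O(n^{1-2/k}\log n)$ linear measurements.

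***Index Terms*—** linear sketches, frequency moments, metric embeddings, max-stability

## 1. INTRODUCTION

A linear sketch replaces a vector $x\in\mathbb R^n$ by a few random linear measurements, from which a decoder estimates the norm of $x$. A sketch is especially useful when the decoder is itself a standard norm. It is then an embedding, and algorithms for the target space can be run on the sketched data. We study embeddings of $\ell_k$, for $k>2$, into $\ell_\infty$.

**Definition 1.1.** *Let $D>1$ and $p\in(0,1)$. A* $(D,p)$-embedding *of dimension $m$ is a random linear map $f:\mathbb R^n\to\mathbb R^m$ such that every $x\in\mathbb R^n$ satisfies*
$$\Pr\big[\,\|x\|_k\le\|f(x)\|_\infty\le D\|x\|_k\,\big]\ge p.$$

Throughout, $k>2$ is a fixed real number and $\nu=n^{1-2/k}\ln n$.

Sketching $\ell_k$ with an arbitrary decoder goes back to [1], and the optimal power of $n$ was reached in [2]. For constant approximation, $\Theta(\nu)$ measurements are sufficient and necessary [3, 4]. For approximation $1+\epsilon$, Ganguly [5] uses $O(n^{1-2/k}(\epsilon^{-2}+\epsilon^{-4/k}\log n))$ measurements. See [6, 7] for lower bounds and for small failure probabilities.

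The closest work to ours is Andoni's [8], which gives an $(O(1),2/3)$-embedding of dimension $O(\nu)$ using the max-stability of exponential random variables. The idea has been applied to regression [9] and to nearest neighbor search [10]. Andoni also obtains approximation $1+\epsilon$ by taking a median, and points out that the result is no longer an embedding. The decoders in [5, 7], and the recent telescoping estimator in [11], are not norms either. For maps from $\ell_1$ to $\ell_1$, the cost of distortion $1+\epsilon$ is studied in [12]. For maps from $\ell_k$ to $\ell_\infty$, we know of no earlier lower bound beyond those for general sketches, and these cannot exceed $n$.

**Main result.** We determine how the optimal dimension depends on the distortion.

**Theorem 1.2.** *Fix $k>2$ and $p\in(0,1)$. There are thresholds $\infty=D_0>D_1\ge D_2\ge\dots>1$, depending only on $k$ and $p$, with the following properties. In (a) and (b), the integer $t\ge1$ and the distortion $D>1$ are fixed, $n\to\infty$, and the implied constants may depend on $k,p,t,D$.*

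*(a) If $D>D_t$, there is a $(D,p)$-embedding of dimension $O(\nu^t)$ and rank $O(\nu)$.*

*(b) If $D<D_{t-1}$, every $(D,p)$-embedding has dimension $\Omega(\nu^t)$.*

*(c) $D_1=r^{1/k}$, where $r>1$ solves $(1-1/r)\,r^{-1/(r-1)}=p$.*

*(d) $D_t=1+t^{-k/(k+2)+o(1)}$ as $t\to\infty$.*

Thus the optimal dimension is $\Theta(\nu^t)$ whenever $D_t<D<D_{t-1}$. The main theorem of [8] is the case $t=1$ of part (a).

For $p=2/3$, part (c) gives $r\approx8.63$. Any fixed distortion below $D_1$ at least squares the dimension, and for $k\ge4$ this rules out dimension reduction altogether.

For distortion $1+\epsilon$, with $\epsilon$ small and $n$ large in terms of $\epsilon$, our proofs show that dimension
$$\nu^{\,O(\epsilon^{-1-2/k}/\log(1/\epsilon))}\ \text{ suffices, and }\ \nu^{\,\epsilon^{-1-2/k+o(1)}}\ \text{ is necessary.}$$
By the rank bound, the image can still be maintained in a stream with $O_\epsilon(\nu)$ counters. We do not improve the measurement bounds of [5, 7] for unrestricted decoders.

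**Techniques.** Each coordinate of our embedding combines $t$ coordinates from independent copies of Andoni's sketch. We prove that on a suitable random input, *every* linear map of dimension $o(\nu^{t+1})$ does no better than such a combination. The input is a Gaussian vector plus spikes, as in [4]. The heights of the spikes follow the max-stable law, much as Cauchy inputs are used against $\ell_1$ embeddings in [12].

What remains is a question that does not involve $n$: how concentrated can a maximum of $t$-sparse linear forms in max-stable variables be? For the construction we take a maximum of many sparse averages, an idea related to the approximation of $\ell_p$ balls by intersections of random juntas in [13]. We analyze it by a second use of max-stability. The converse rests on a small-ball estimate for concave functions, proved by a martingale argument in the style of Eldan's stochastic localization [14]. The standard probabilistic inequalities that we use by name can be found in [15].

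## 2. EMBEDDING ALGORITHM AND ANALYSIS

We first define the thresholds, and then prove parts (a) and (c) of Theorem 1.2 and the upper bound in (d).

The letter $Y$ always denotes a vector with independent coordinates $Y_i=u_i^{-1/k}$, where the $u_i$ are standard exponentials. Thus $\Pr[Y_i\le y]=e^{-y^{-k}}$ and $\Pr[Y_i>y]\le y^{-k}$. Since $k>2$, we have $\mathbb E Y_i^2<\infty$.

*Max-stability* is the following fact. For a nonzero vector $w\ge0$, the variable $\max_i w_iY_i$ is distributed as $\|w\|_kY_1$. The maximum is attained at $i$ with probability $w_i^k/\|w\|_k^k$, independently of its value.

A *combiner of width $t$* is a function $N(y)=\max_{a\in T}\langle a,y\rangle$ on $[0,\infty)^M$. Here $M$ is arbitrary, and $T$ is a finite nonempty set of nonnegative vectors, each with at most $t$ nonzero entries. Define
$$P_t(D)=\sup_{N\text{ of width }t}\Pr[1\le N(Y)\le D],\qquad D_t=\inf\{D>1:P_t(D)>p\}.$$
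Then $P_0=0$, $D_0=\infty$, and $D_t$ is nonincreasing in $t$.

The *weights* of a combiner are $w_i=\max_{a\in T}a_i$. Since $N(y)\ge\max_iw_iy_i$,
$$\Pr[N(Y)\le D]\le\exp(-\|w\|_k^k/D^k).\tag{1}$$
For width one, $N(y)=\max_iw_iy_i$. Hence, with $r=D^k$,
$$P_1(D)=\max_{\lambda>0}\,(e^{-\lambda/r}-e^{-\lambda})=(1-1/r)\,r^{-1/(r-1)}.$$
This increases strictly from $0$ to $1$ as $r$ ranges over $(1,\infty)$, which proves part (c).

**Claim 2.1.** *Let $N$ have width $t$, and let $F(\theta)=\Pr[N(Y)\le\theta]$. For $\theta>0$ and $\lambda>1$,*
$$F(\lambda\theta)-F(\theta)\le kt\ln\lambda.$$
*Moreover, for $t\ge1$, the function $P_t$ is strictly increasing on $(1,\infty)$.*

*Proof.* Take independent copies $Y',Y''$ and realize $Y_i$ as $\max\{Y_i'/\lambda,\,(1-\lambda^{-k})^{1/k}Y_i''\}$. Given $Y$, the first term attains the maximum with probability $\lambda^{-k}$, independently for each $i$. If $N(Y)>\theta$ and this happens throughout the support of a maximizing $a\in T$, then $N(Y')>\lambda\theta$. Therefore
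$$1-F(\lambda\theta)\ge\lambda^{-kt}(1-F(\theta)),\tag{2}$$
which gives the first assertion.

Next let $D'>D$, and choose an integer $j\ge1$ with $(1+1/j)^{1/k}D\le D'$. Apply $N$ to the coordinatewise maximum of $j+1$ independent copies of $Y$. The result is at most $(j+1)^{1/k}D$ with probability $F(D)$. This event implies the corresponding event $E_l$ with copy $l$ omitted, and $\Pr[E_l]\le F(D')$. The Loomis–Whitney inequality for product measures [16] states that $\Pr[\bigcap_lE_l]^j\le\prod_l\Pr[E_l]$. So $F(D')\ge F(D)^{j/(j+1)}$.

Put $c=P_t(D)/2>0$. If $F(D)-F(1)\ge c$, then $c\le F(D)\le1-cD^{-kt}$ by (2). For all such $N$, the difference $F(D')-F(D)$ is therefore at least a fixed positive number. Hence $P_t(D')>P_t(D)$. □

In particular, $N(Y)$ has no positive atoms, and $D_t>1$. Also, $D>D_t$ implies $P_t(D)>p$, while $1<D<D_t$ implies $P_t(D)<p$.

### 2.1. Algorithm

The building block is the sketch $S:\mathbb R^n\to\mathbb R^{m_0}$ of [8], with $m_0=\lceil C\nu\rceil$. It sets $y_i=x_i/u_i^{1/k}$ and outputs $(Sx)_j=\sum_{i:h(i)=j}\sigma_iy_i$. Here $h:[n]\to[m_0]$ is a uniformly random function, and the $\sigma_i$ are independent random signs.

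Given $D>D_t$, fix a combiner $N$ of width $t$ with $\Pr[1\le N(Y)\le D]>p$. Its parameters $M$ and $T$ do not depend on $n$. Draw independent copies $S_1,\dots,S_M$ of $S$.

The embedding has one coordinate for each $a\in T$ and each choice of a bucket $j_i\in[m_0]$ and a sign $s_i$ for every $i$ in the support of $a$. That coordinate is
$$\sum_{i:\,a_i>0}a_i\,s_i\,(S_ix)_{j_i}.$$
The resulting linear map $f$ has dimension at most $|T|(2m_0)^t=O(\nu^t)$ and rank at most $Mm_0=O(\nu)$. Maximizing over buckets and signs gives
$$\|f(x)\|_\infty=N\big(\|S_1x\|_\infty,\dots,\|S_Mx\|_\infty\big).\tag{3}$$

### 2.2. Analysis

The next claim is essentially the analysis in [8]. We include its proof for completeness.

**Claim 2.2.** *For every $\eta>0$ there is a $C$ such that, for all large $n$ and all $x$ with $\|x\|_k=1$, we have $\big|\|Sx\|_\infty-\|y\|_\infty\big|\le\eta$ with probability at least $1-\eta$.*

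*Proof.* Call $y_i$ big if $|y_i|>\ln^{-2}n$. The expected number of big entries is at most $\ln^{2k}n$. So with probability $1-o(1)$, big entries exist and occupy distinct buckets.

Also $\mathbb E\|y\|_2^2=O(\|x\|_2^2)=O(n^{1-2/k})$. Hence $\|y\|_2^2\le C_1n^{1-2/k}$ with probability at least $1-\eta/2$, for some $C_1=C_1(k,\eta)$. Given such a $y$, Bernstein's inequality shows that the other entries contribute more than $\eta$ in absolute value to a given bucket with probability at most
$$2\exp\Big(-\frac{\eta^2/2}{C_1/(C\ln n)+\eta/(3\ln^2n)}\Big).$$
This is at most $n^{-2}$ for large $C$ and $n$. A union bound over the buckets finishes the proof. □

Let $\|x\|_k=1$. The $M$ values of $\|y\|_\infty$ form a copy of $Y$. By (3) and Claim 2.2, with probability at least $1-M\eta$,
$$\big|\|f(x)\|_\infty-N(Y)\big|\le\eta\,N(1,\dots,1).$$
Since $N(Y)$ has no atom at $1$ or $D$, the success probability exceeds $p$ for a small enough constant $\eta$. This proves part (a).

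### 2.3. A combiner for distortion $1+\epsilon$

The average of $O(\epsilon^{-2})$ variables $Y_i$ is concentrated to within $1+\epsilon$. We now obtain the same accuracy with a smaller width, which proves the upper bound in part (d).

**Lemma 2.3.** *For all small $\epsilon>0$, we have $P_t(1+\epsilon)>p$ for some $t=O_{k,p}\big(\epsilon^{-1-2/k}/\ln(1/\epsilon)\big)$.*

*Proof.* Let $\delta=(1-p)/4$, let $C=C(k,p)$ be large, and set
$$M=\lceil C/\epsilon^2\rceil,\quad q=C/\epsilon,\quad b=(M/\delta)^{1/k},\quad \lambda=\frac{(k-2)\ln b}{4b},\quad t=\lceil2q/\lambda\rceil.$$
This $t$ has the claimed order. For $I\in[M]^t$, write $A_I(y)=\frac1t\sum_{j=1}^ty_{I_j}$. Draw independent standard exponentials $v_I$, and define
$$N(y)=\max_{I}\frac{A_I(y)}{(M^tv_I)^{1/q}},\qquad R(y)=\big(\mathbb E_I\,A_I(y)^q\big)^{1/q},$$
where $\mathbb E_I$ averages over uniform $I$. Then $N$ is a random combiner of width $t$.

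Fix $y$. By max-stability with exponent $q$, the value $N(y)$ is distributed as $R(y)v^{-1/q}$ for a standard exponential $v$. For large $C$, the factor $v^{-1/q}$ lies in $[e^{-\epsilon/8},e^{\epsilon/8}]$ with probability at least $1-\delta$. It remains to show that $R(Y)$ is concentrated.

Let $\Omega=\{y\in[0,b]^M:\frac1M\sum_iy_i\ge\frac12\}$. This set is convex. Since $\mathbb EY_1=\Gamma(1-1/k)>1$, we have $\Pr[Y\notin\Omega]\le\delta+o(1)$. On $\Omega$, Jensen's inequality gives $R\ge1/2$.

Conditioned on $I_1=i$, we have $A_I\le A_{I'}+y_i/t$, where $I'$ is $I$ with its first entry resampled uniformly. By Minkowski's inequality, for $y\in\Omega$,
$$0\le\partial_iR=\frac{\mathbb E_I[A_I^{q-1}\mid I_1=i]}{M\,R^{q-1}}\le\frac1M\Big(1+\frac{y_i}{tR}\Big)^{q-1}\le\frac{e^{\lambda y_i}}M.$$
Put $\phi(z)=(e^{\lambda\min(z,b)}-1)/\lambda$. Integrating along a segment gives, for $y,y'\in\Omega$,
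$$|R(y)-R(y')|\le\Delta(y,y'):=\frac1M\sum_i|\phi(y_i)-\phi(y_i')|.$$
The function $\tilde R(y)=\inf_{y'\in\Omega}[R(y')+\Delta(y,y')]$ agrees with $R$ on $\Omega$, is at least $1/2$, and satisfies the same bound everywhere. By the Efron–Stein inequality, $\operatorname{Var}\tilde R(Y)\le\mathbb E\phi(Y_1)^2/M$. Splitting at $Y_1=1/\lambda$,
$$\mathbb E\phi(Y_1)^2\le4\,\mathbb EY_1^2+\lambda^{k-2}e^{2\lambda b}=4\,\mathbb EY_1^2+(\lambda\sqrt b)^{k-2}=4\,\mathbb EY_1^2+o(1).$$
So for large $C$, the value $\tilde R(Y)$ is within a factor $e^{\epsilon/8}$ of its mean with probability at least $1-\delta$.

Altogether, $N(Y)$ lies in a fixed interval whose endpoints have ratio $e^{\epsilon/2}\le1+\epsilon$, with probability at least $1-3\delta-o(1)>p$. Fix the $v_I$ by averaging, and rescale $N$. □

## 3. LOWER BOUND ON THE DIMENSION

We now prove part (b). Let $D<D_{t-1}$, so that $P_{t-1}(D)<p$. Suppose that $(D,p)$-embeddings of dimension $m=o(\nu^t)$ exist along an infinite sequence of values of $n$. We will extract a combiner of width $t-1$ that succeeds with probability close to $p$.

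Fix a small $\eta>0$, and take $n$ large in terms of $\eta$. The constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $k,t,D$. Other constants may also depend on $\eta$, but never on $n$.

**The input.** We have $\Pr[Y_j^k>y]\sim1/y$. Truncation at $s\ln s$ and Chebyshev's inequality show that $\sum_{j\le s}Y_j^k/(s\ln s)\to1$ in probability. Choose a constant $s$, and then a constant $\zeta>0$, so that the vector $z=Y/(s\ln s)^{1/k}\in\mathbb R^s$ satisfies
$$\big|\|z\|_k-1\big|\le\eta\quad\text{and}\quad\zeta\|z\|_1\le\eta$$
with probability at least $1-\eta$.

Independently draw uniform indices $I_1,\dots,I_s\in[n]$, a standard Gaussian $g\in\mathbb R^n$, and a uniform $\rho\in\{\eta^3,\eta^6,\dots,\eta^{3\lceil1/\eta\rceil}\}$. Set
$$v=\sum_{j=1}^sz_je_{I_j},\qquad x=v+\rho\,n^{-1/k}g.$$
Then $\big|\|x\|_k-1\big|\le2\eta$ with probability $1-O(\eta)$. By averaging, some fixed $m\times n$ matrix $A$ satisfies
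$$\Pr\big[1-2\eta\le\|Ax\|_\infty\le(1+2\eta)D\big]\ge p-O(\eta).\tag{4}$$

**Claim 3.1.** *The quantity $\bar w=n^{-1/k}\,\mathbb E\|Ag\|_\infty$ is bounded independently of $n$, and*
$$\Pr\big[1-3\eta\le\|Av\|_\infty\le(1+3\eta)D\big]\ge p-O(\sqrt\eta).$$

*Proof.* At most one value of $\rho$ satisfies $\eta^2<\rho\bar w<1/\eta$. It is drawn with probability at most $\eta$.

Suppose $\rho\bar w\ge1/\eta$, and condition on $v$ and $\rho$. Let $\sigma$ be the largest standard deviation of a coordinate of $Ax$. If $\sigma\ge\eta^{-1/2}$, that coordinate lies in $[-2D,2D]$ with probability $O(\sqrt\eta)$. Otherwise, $\|Ax\|_\infty$ has variance at most $\sigma^2\le1/\eta$ by the Gaussian Poincaré inequality. Its mean is at least $\rho\bar w\ge1/\eta$, by convexity and the symmetry of $g$. In both cases, $\Pr[\|Ax\|_\infty\le2D]=O(\sqrt\eta)$.

So all but $O(\sqrt\eta)$ of the probability in (4) comes from values of $\rho$ with $\rho\bar w\le\eta^2$. For small $\eta$ such a value must exist, which bounds $\bar w$. For these values, $\|Ax-Av\|_\infty\le\eta$ with probability at least $1-\eta$, by Markov's inequality. □

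**Claim 3.2.** *After discarding $o(n)$ columns, each row of $A$ has $O(n/\nu)$ entries of absolute value greater than $\zeta$.*

*Proof.* Sudakov's inequality states that $B$ vectors at pairwise Euclidean distance at least $r$ satisfy $\mathbb E\max_a\langle a,g\rangle=\Omega(r\sqrt{\ln B})$. Take $r=Cn^{1/k}/\sqrt{\ln n}$ for a large constant $C$. By Claim 3.1, a maximal $r$-separated set of rows has at most $n^{1/2-1/k}$ members. Call them centers.

Every row has Euclidean norm at most $\sqrt{\pi/2}\,\bar w\,n^{1/k}$. So each center has $O(n^{2/k})$ entries of absolute value greater than $\zeta/2$. Discard all columns containing such an entry. There are $O(n^{1/2+1/k})=o(n)$ of them.

Each row is within distance $r$ of a center. It therefore has at most $4r^2/\zeta^2=O(n/\nu)$ remaining entries of absolute value greater than $\zeta$. □

Call these remaining entries *large*. For $J\subseteq[s]$, write $v_J=\sum_{j\in J}z_je_{I_j}$. The following three events hold with probability $1-o(1)$.

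1. No $I_j$ is a discarded column.
2. No row has a large entry in column $I_j$ for $t$ different indices $j$. The failure probability is at most $m\,s^t\,O(1/\nu)^t=o(1)$.
3. For every $J$, the first row attaining $\|Av_J\|_\infty$ has no large entry in a column $I_j$ with $j\notin J$. This row is independent of those $I_j$, so the failure probability is at most $2^ss\cdot O(1/\nu)$.

For $y\in[0,\infty)^s$, define
$$N_I(y)=\max_{|J|\le t-1}\Big\|\sum_{j\in J}y_jAe_{I_j}\Big\|_\infty.$$
This is a maximum of $(t-1)$-sparse linear forms. Negative coefficients can be dropped by shrinking $J$, so $N_I$ is a combiner of width $t-1$.

Events 1 and 2 give $\|Av\|_\infty\le N_I(z)+\zeta\|z\|_1$. Events 1 and 3 give $\|Av\|_\infty\ge N_I(z)-\zeta\|z\|_1$. By Claim 3.1,
$$\Pr\big[1-4\eta\le N_I(z)\le(1+4\eta)D\big]\ge p-O(\sqrt\eta).$$
But $z$ is a fixed multiple of $Y$ and is independent of $I$. By Claim 2.1, the left side is at most $P_{t-1}(D)+O(\eta)$. For small $\eta$ this contradicts $P_{t-1}(D)<p$, which proves part (b).

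## 4. LOWER BOUND ON THE WIDTH

The following lemma gives the lower bound in part (d), and so completes the proof of Theorem 1.2.

**Lemma 4.1.** *Fix $\alpha\in(0,2/k)$, and let $t=\lfloor\epsilon^{-1-2/k+\alpha}\rfloor$. Then $P_t(1+\epsilon)\to0$ as $\epsilon\to0$.*

We will show that a concentrated combiner of this width gets half of its value from $o(\epsilon^{-2})$ unusually large variables. Multiplying those variables by $1+8\epsilon$ barely changes the law of $Y$, but it moves the value out of the target interval. We need the following estimate, which is proved in Section 5.

**Lemma 4.2 (Small-ball lemma).** *Fix $\beta>0$. Let $d\le M$, let $g$ be a standard Gaussian in $\mathbb R^d$, and let $K\subseteq\mathbb R^d$ be closed and convex with nonempty interior. Let $h_1,\dots,h_d:K\to(0,\infty)$ be bounded, continuous and concave, and put $\mu_i=\mathbb E[h_i(g)\mathbf 1_{g\in K}]$. Then*
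$$\Pr\big[g\in K,\text{ and }h_i(g)<M^{-\beta}\mu_i\text{ for some }i\big]\to0$$
*as $M\to\infty$, uniformly in $d$, $K$ and the $h_i$.*

*Proof of Lemma 4.1.* Suppose that, for a constant $c>0$ and arbitrarily small $\epsilon$, some combiner $N$ of width $t$ has $\Pr[1\le N(Y)\le1+\epsilon]\ge2c$. We may assume that all its weights $w_i$ are positive. By (1), $\|w\|_k=O(1)$.

**Step 1: reducing the number of variables.** Let $b=(\epsilon/t)^{3k}\ge\epsilon^{9k}$. Make each index with $w_i^k\ge b$ a group of its own. Greedily divide the other indices into groups $G$ with $\sum_{i\in G}w_i^k\le2b$, so that at most one group has sum below $b$. The total number of groups is $d=O(1/b)$, so $d\le\epsilon^{-10k}$ for small $\epsilon$.

The probability that some group contains two indices with $w_iY_i>\epsilon/t$ is at most $2b\|w\|_k^k(t/\epsilon)^{2k}=o(1)$. In each group, keep only the variable maximizing $w_iY_i$, and set the others to zero. Outside the event just described, this lowers $N$ by at most $\epsilon$.

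By max-stability, the group maxima are independent scaled copies of $Y_1$, and they are independent of the maximizing indices. Fix these indices by averaging, and rescale. We obtain a combiner of width $t$ in $d$ variables, again called $N$, with positive weights and
$$\Pr[1\le N(Y)\le\theta]\ge c,\qquad\text{where }\theta=1+3\epsilon.$$

**Step 2: the room left for each variable.** Let $K$ be the event $N(Y)\le\theta$. Let $\tau_i$ be the largest nonnegative value that can replace $Y_i$ while keeping $N\le\theta$, and put $\tau_i=0$ if there is none. Then $\tau_i$ is independent of $Y_i$, and $K=\{Y_i\le\tau_i\}$ for every $i$. Put $\mu_i=\mathbb E[\tau_i\mathbf 1_K]$. We claim that
$$\sum_i\mu_i^{-k}=O(1).\tag{5}$$

Choose $y_i$ with $\Pr[\tau_i>y_i]\le c/2\le\Pr[\tau_i\ge y_i]$. Since $\Pr[K]\ge c$, we have $\Pr[Y_i\le y_i]\ge c/2$. Independence then gives $\mu_i\ge c^2y_i/4$. Also, $1-e^{-x}\ge xe^{-x}$ gives $\Pr[Y_i>y_i]\ge(c/2)y_i^{-k}$.

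Let $Z$ count the indices with $Y_i>y_i$. Its variance is at most its mean, so
$$c\,\mathbb EZ-\sqrt{\mathbb EZ}\le\mathbb E[Z\mathbf 1_K]\le\sum_i\Pr[Y_i>y_i,\ \tau_i>y_i]\le\frac c2\,\mathbb EZ.$$
Thus $\mathbb EZ\le4/c^2$, and (5) follows.

Now write $Y_i=(-\ln\Phi(g_i))^{-1/k}$, where $g$ is a standard Gaussian and $\Phi$ is the normal distribution function. We check that $Y_i$ is convex in $g_i$. The function $\Phi(x)/\Phi'(x)=\int_0^\infty e^{xy-y^2/2}dy$ is log-convex, so $\Phi'/\Phi$ is log-concave. Its tail integral $-\ln\Phi$ is then log-concave too, and hence $Y_i$ is log-convex.

It follows that $K$ is a closed convex set in the coordinates $g$, and it has positive measure. On $K$,
$$\tau_i=\min_{a\in T:\,a_i>0}\frac{\theta-\sum_{j\ne i}a_jY_j}{a_i}$$
is positive, bounded, continuous and concave in $g$. Apply Lemma 4.2 with $M=\epsilon^{-10k}$ and $\beta=\alpha/(20k)$. It shows that the event
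$$E=\{1\le N(Y)\le\theta,\text{ and }\tau_i\ge\epsilon^{\alpha/2}\mu_i\text{ for all }i\}$$
has probability at least $c-o(1)$.

**Step 3: few variables carry the value.** Set $\ell_i=\epsilon^{\alpha/2}\mu_i/(12\epsilon t)$. By (5),
$$\sum_i\ell_i^{-k}=O\big((\epsilon^{1-\alpha/2}t)^k\big)=o(\epsilon^{-2}).\tag{6}$$
Suppose that $E$ holds, and let $a\in T$ attain $N(Y)$. The definition of $\tau_i$ gives $a_i(\tau_i-Y_i)\le3\epsilon$. If $Y_i\le\ell_i$, then $Y_i\le\tau_i/(12\epsilon t)\le\tau_i/2$, because $\epsilon t\to\infty$. For such an index, $a_i\le6\epsilon/\tau_i$, and so $a_iY_i\le1/(2t)$. Since $a$ has at most $t$ nonzero entries,
$$\sum_{i:\,Y_i>\ell_i}a_iY_i\ge\frac12.\tag{7}$$

**Step 4: the perturbation.** Let $\kappa=8k\epsilon$ and $u_i=Y_i^{-k}$. Define
$$u_i'=u_i-\kappa\min(u_i,\ell_i^{-k}),\qquad Y_i'=(u_i')^{-1/k}.$$
Then $Y'\ge Y$, and $Y_i'\ge(1+8\epsilon)Y_i$ whenever $Y_i>\ell_i$. By (7), we have $N(Y')\ge1+4\epsilon>\theta$ on $E$. Therefore
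$$\Pr[N(Y')>\theta]-\Pr[N(Y)>\theta]\ge\Pr[E]\ge c-o(1).\tag{8}$$

On the other hand, $u_i'$ has hazard rate $\lambda=1/(1-\kappa)$ up to $x_i=(1-\kappa)\ell_i^{-k}$, and hazard rate $1$ afterwards. Its relative entropy with respect to $u_i$ is thus
$$(\lambda\ln\lambda-\lambda+1)\int_0^{x_i}\Pr[u_i'>x]\,dx=O(\epsilon^2\ell_i^{-k}).$$
By (6), independence and Pinsker's inequality, the laws of $Y'$ and $Y$ have total variation distance $o(1)$. This contradicts (8). □

## 5. THE SMALL-BALL LEMMA

We prove Lemma 4.2 by revealing $g$ along a Brownian path. At most time scales the conditional probability of $K$ barely moves. We show that at those scales, the conditional mean of any positive concave function on $K$ also changes slowly.

Let $(W_s)_{0\le s\le1}$ be a standard Brownian motion with $W_1=g$. Let $h$ be one of the $h_i$, extended by zero outside $K$, and let $\mu=\mathbb Eh(g)$. For $s<1$, with $g'$ a fresh standard Gaussian, define the smooth positive functions
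$$X_s(w)=\Pr[w+\sqrt{1-s}\,g'\in K],\qquad H_s(w)=\mathbb E\,h(w+\sqrt{1-s}\,g').$$
We write $|\cdot|$ for the Euclidean norm.

**Claim 5.1.** *If $X_s(w+v)\ge X_s(w)/2$ whenever $|v|=r$, then $|\nabla\ln H_s(w)|\le2/r$.*

*Proof.* For $y\ge0$, let $\psi(w,y)$ be the probability that $w+\sqrt{1-s}\,g'$ lies in $K$ and that $h$ is at least $y$ there. Prékopa's theorem [17] says that marginals of log-concave functions are log-concave. Hence $\psi$ is log-concave in $(w,y)$.

For $|v|=r$ we have $\psi(w+v,0)=X_s(w+v)\ge\psi(w,y)/2$. So for $0<\lambda<1$,
$$\psi(w+\lambda v,(1-\lambda)y)\ge\psi(w,y)^{1-\lambda}\psi(w+v,0)^\lambda\ge2^{-\lambda}\psi(w,y).$$
Integrating over $y$ gives $H_s(w+\lambda v)\ge(1-\lambda)2^{-\lambda}H_s(w)$. Letting $\lambda\to0$ gives $\langle v,\nabla\ln H_s(w)\rangle\ge-1-\ln2$ for every such $v$. □

*Proof of Lemma 4.2.* Fix $\gamma\in(0,1)$. We show that the probability in the lemma is at most $\gamma+o(1)$.

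The process $\xi_s=X_s(W_s)$ is a martingale with terminal value $\mathbf 1_{g\in K}$. By optional stopping, the event that $g\in K$ and $\inf_s\xi_s<\gamma$ has probability at most $\gamma$. So it suffices to consider paths with $\xi_s\ge\gamma$ throughout.

**Most time scales are quiet.** Let $Q_s=\operatorname{Var}(\xi_{(1+s)/2}\mid W_s)\le1/4$. Shifting the law $\mathcal N(0,\frac{1-s}2I)$ by a vector $v$ of length $z\sqrt{1-s}$ gives a likelihood ratio of variance $e^{2z^2}-1$. By Cauchy–Schwarz,
$$|X_s(W_s+v)-\xi_s|\le\sqrt{Q_s\,(e^{2z^2}-1)}.\tag{9}$$

Put $L=10\ln M$ and $s_1=1-M^{-10}$. Measure time by $ds/(1-s)$, so that $[0,s_1]$ has measure $L$. On this scale, the map $s\mapsto(1+s)/2$ is translation by $\ln2$. Since $\mathbb EQ_s=\mathbb E\xi_{(1+s)/2}^2-\mathbb E\xi_s^2$, the integral telescopes:
$$\mathbb E\int_0^{s_1}Q_s\,\frac{ds}{1-s}\le\ln2.$$
Call $s$ *quiet* if $Q_s\le\gamma^2/(4\sqrt L)$. By Markov's inequality, with probability $1-o(1)$ the other times have measure at most $L^{3/4}$.

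At a quiet time, the right side of (9) is at most $\gamma/2$ for $z=\frac12\sqrt{\ln L}$. At any time, it is at most $\gamma/2$ for $z=\gamma/2$. Claim 5.1 therefore gives
$$V:=\int_0^{s_1}|\nabla\ln H_s(W_s)|^2\,ds\le V_0:=\frac{16L}{\ln L}+\frac{16L^{3/4}}{\gamma^2}=o(\ln M).$$
The paths excluded so far depend only on $K$, so this bound holds for all the $h_i$ at once.

**The conditional means stay large.** The process $H_s(W_s)$ is a positive martingale starting at $\mu$. By Itô's formula,
$$\ln H_{s_1}(W_{s_1})=\ln\mu+Z-V/2,$$
where $Z$ is the terminal value of a continuous local martingale that starts at zero and has quadratic variation $V$. The exponential martingale inequality [18] states that $\Pr[Z\le-x,\ V\le V_0]\le e^{-x^2/(2V_0)}$. For $x=\frac\beta2\ln M$, this is $o(1/M)$. So outside a further event of probability $o(1)$, all $d$ functions satisfy
$$H_{s_1}(W_{s_1})\ge M^{-\beta/2-o(1)}\mu.\tag{10}$$

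**From time $s_1$ to time $1$.** Each line meets $K$ in an interval. Hence the probability that $g\in K$ while one of the $2d$ points $g\pm M^{-2}e_j$ lies outside $K$ is at most $2/M$. If all these points lie in $K$, then so does the ball of radius $M^{-3}$ around $g$.

In that case, for $w\in K$, extend the segment from $w$ through $g$ by a further length $M^{-3}$. Concavity and positivity on this segment give
$$h(w)\le h(g)\,(1+M^3|w-g|).$$
This also holds trivially for $w\notin K$. Moreover, $\mathbb E|W_{s_1}-g|^2\le M^{-9}$, so $|W_{s_1}-g|\le M^{-4}$ with probability at least $1-1/M$. On these events, for large $M$,
$$H_{s_1}(W_{s_1})\le h(g)\big(1+M^3(M^{-4}+M^{-5}\sqrt d)\big)\le2h(g).$$
Together with (10), this gives $h_i(g)\ge M^{-\beta}\mu_i$ for all $i$ once $M$ is large. Since $\gamma$ was arbitrary, the lemma follows. □

## 6. DISCUSSION

**Small failure probability.** A general sketch reaches failure probability $\delta$ with $O(\log(1/\delta))$ repetitions. For embeddings into $\ell_\infty$ the cost is much higher.

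**Proposition 6.1.** *For fixed $k>2$ and $D>1$, we have $1-P_t(D)=\Theta(t^{1-k})$ as $t\to\infty$. Hence, for small $\delta$ and for $n$ large in terms of $\delta$, the optimal dimension of a $(D,1-\delta)$-embedding is $\nu^{\Theta(\delta^{-1/(k-1)})}$.*

*Proof.* For the upper bound, use a multiple of $Y_1+\dots+Y_t$. Truncating every term at $t$ changes the sum with probability at most $t^{1-k}$. The truncated sum has mean $\Theta(t)$. By Rosenthal's inequality, its absolute central moment of order $2k$ is $O(t^{k+1})$. So it is within a factor $\sqrt D$ of its mean with probability $1-O(t^{1-k})$.

For the lower bound, suppose that $N$ has width $t$ and $\Pr[1\le N(Y)\le D]=1-\delta\ge1/2$. By (1), $\|w\|_k^k=O(\delta)$. Also,
$$N(Y)\le\frac12+\sum_i\Big(w_iY_i-\frac1{2t}\Big)_+.$$
The sum must have mean at least $1/4$, while its mean is at most $\|w\|_k^k(2t)^{k-1}/(k-1)$. Thus $\delta=\Omega(t^{1-k})$. The statement about dimension follows from Sections 2.2 and 3. □

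**Remaining questions.** Theorem 1.2 does not decide the order of the dimension when $D$ equals a threshold, and it gives a closed form only for $D_1$. It also leaves open whether the width $\epsilon^{-1-2/k}/\log(1/\epsilon)$ in Lemma 2.3 is optimal up to a constant factor, since our lower bound loses a factor $\epsilon^{o(1)}$ through Lemma 4.2.
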